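\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\eps}{\varepsilon}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Ot}{\widetilde O}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\low}{\operatorname{low}}

\begin{document}

\begin{frontmatter}

\title{Fair Digits from Almost Every Loaded Die:\\The Optimal Tradeoff between State and Entropy Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
How many states does a deterministic protocol need to convert rolls of a known loaded $d$-sided die into exactly uniform digits, losing at most $\eps$ entropy per roll? We show that for Lebesgue-almost every die the answer is $\eps^{-d/2}$, up to powers of $\log(1/\eps)$. Equivalently, the best efficiency attainable for such a die with $k$ bits of state is $1-2^{-2k/d+O(\log k)}$. The lower bound applies to all finite-state protocols. The matching protocols are tuned to the given die, but their output is exactly uniform for every die with positive probabilities.
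\end{abstract}

\end{frontmatter}

\section{Introduction}

A device that needs unbiased random digits often has only a biased source from which to make them. It must then economize on two resources, the entropy of the source and its own memory. For example, von Neumann's procedure reads a coin in pairs, emits the first flip of an unequal pair, and ignores an equal pair. It is exact and has three states, but on a coin of bias $0.4$ it returns only $0.24$ of the $0.97$ bits consumed per flip.

Kozen and Soloviev \cite{KS} proposed a quantitative study of this tradeoff. They measure memory by the \emph{capacity} $k$, the binary logarithm of the number of states. For reductions from an arbitrary i.i.d.\ source to a uniform one, they obtain efficiency $1-\Theta(\log k/k)$ and ask whether the loss can be improved to $\Theta(1/k)$. Behind this lies the question of what the optimal tradeoff is. In this paper we answer that question for almost every source.

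Let $p$ be a distribution on $d$ letters with positive probabilities. Let $N_p(\eps)$ be the least number of states in a protocol that reduces $p$ exactly to the uniform distribution on $c$ letters and loses at most $\eps$ entropy per input letter. Call $p$ \emph{generic} if $p_1,\ldots,p_{d-1}$ are algebraically independent over $\mathbb Q$.

\begin{theorem}\label{thm:main}
Fix $c,d\ge2$. The following hold as $\eps\to0$.
\begin{enumerate}
\item[\upshape(i)] For Lebesgue-almost every $p$ there is a constant $C$ such that
\[
\eps^{-d/2}\ln^{-C}(1/\eps)\ \le\ N_p(\eps)\ \le\ \eps^{-d/2}\ln^{C}(1/\eps).
\]
\item[\upshape(ii)] For every generic $p$, we have $N_p(\eps)=\Omega(\eps^{-d/2}/\ln(1/\eps))$ along some sequence $\eps\to0$.
\item[\upshape(iii)] For every $p$, we have $N_p(\eps)\le\eps^{-(d+1)/2}\ln^{O(1)}(1/\eps)$, uniformly on compact sets of sources. If $c-1$ divides $d-1$, then this exponent is attained by sources that depend on $\eps$ and lie in a fixed compact set.
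\end{enumerate}
\end{theorem}

Part (i) is the main result. It says that for almost every source, the optimal efficiency at capacity $k$ is $1-2^{-2k/d+O(\log k)}$. Thus a typical coin needs about $1/\eps$ states, and a typical six-sided die about $1/\eps^3$.

Intuitively, with $W=\eps^{-1/2}$, the protocol pays a factor $W$ for each of the $d-1$ free parameters of the source and one more for a clock. It must follow the fluctuations of the letter counts for about $W^2$ steps, during which they reach size $W$. It must also follow the fractional part of the information read so far. A protocol that counts to the end of a block of length $W^2$ does both, but pays $W^2$ for its clock.

In \S\ref{sec:basic} we recover counters and a clock from any efficient protocol for a generic source, which gives the lower bounds. In \S\ref{sec:red} we construct an exact protocol that never counts to $W^2$ when the source is typical. Both bounds are expressed in terms of one lattice.

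\subsection{Related Work}

Elias \cite{Elias} and Peres \cite{Peres} showed that von Neumann's procedure \cite{vN} can be improved to approach the entropy bound. Zhou and Bruck \cite{ZB} give streaming generators, and Seroussi and Weinberger \cite{SW} give optimal generators with no restriction on the number of states.

The closest earlier construction is that of Blume-Kohout, Croke, and Gottesman \cite{BCG}. They run Elias's procedure on a coin online, storing three integers. Restarting their protocol every $L$ flips gives loss $O(\log L/L)$ with polynomially many states in $L$. For coins, loss exponentially small in the capacity thus already follows from their work; our concern is the exact exponent. The fusion of tokens in \S\ref{sec:tokens} is their carrying rule in a redundant number system.

Draper and Saad study the opposite direction, from fair bits to other distributions. They achieve loss $\eps$ with $O(\log(1/\eps))$ bits of state for rational targets of bounded denominator \cite{DS1}. They also prove lower bounds of this order, using the information stored in a state and Diophantine estimates for cycles \cite{DS2}. Our potential $\phi_q$ is the analogue of their state information content. We use it at several sources $q$ at once.

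Mossel and Peres \cite{MP} showed that the output probabilities of a finite automaton are rational functions of the source, which gives Lemma~\ref{lem:generic}. Optimal finite-memory estimation of a bias is treated in \cite{LR,BOS}.

Finally, we borrow three tools. The metric theory rests on the nondivergence theorem of Kleinbock and Margulis \cite{KM}, applied to lattices like those of Beresnevich \cite{Ber}. Lemma~\ref{lem:track} adapts a duality argument used for invariant measures of diffusions \cite{BKR}. Lemma~\ref{lem:profile} is an approximate intertwining in the sense of Diaconis and Fill \cite{DF}; see \cite{Hudec} for an exact intertwining of a diffusion with a discrete chain.

\section{Definitions}

Throughout, $\Sigma=\{1,\ldots,d\}$, $\Gamma=\{0,\ldots,c-1\}$, and $n=d-1$. We write $\log$ for the logarithm to base $c$ and $\norm\cdot$ for the Euclidean norm. The parameter $W$ tends to infinity, and $\Ot$ hides powers of $\ln W$. A quantity is \emph{negligible} if it is $O(W^{-A})$ for every $A$. Implied constants may depend on $c$, $d$, and $p$. In Theorems~\ref{thm:lower} and~\ref{thm:upper} and their proofs, they are uniform for $p$ in a compact set.

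\subsection{Protocols and Reductions}

A \emph{source} is a probability vector $p$ on $\Sigma$ with positive entries, identified with the i.i.d.\ process it generates. As in \cite{KS}, a \emph{protocol} is a map $\delta:S\times\Sigma\to S\times\Gamma^*$ with a start state $s_0$. It extends to input strings by concatenating outputs. Here $S$ is always finite.

The protocol is a \emph{reduction from $p$} if, on input distributed as $p$, the output begins with $y$ with probability $c^{-|y|}$ for every $y\in\Gamma^*$. It is \emph{universal} if it is a reduction from every source.

\subsection{Loss}

Let $Y_t$ be the output after $t$ input letters, and let $H(p)=-\sum_ap_a\log p_a$. The \emph{loss} at $p$ is
\[
H(p)-\lim_{t\to\infty}\E|Y_t|/t.
\]
The limit exists because the Ces\`aro averages of the state distributions converge. Our constructions consist of i.i.d.\ rounds of finite expected length. Their efficiency in the sense of \cite{KS} therefore exists and equals $1-\text{loss}/H(p)$.

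\subsection{Coordinates}

Fix a source $p$, and let $X$ be a letter drawn from it. For $1\le i\le n$, let $\zeta_i:\Sigma\to\R$ be the positive multiple of
\[
a\ \mapsto\ \mathbf 1[a=i]-\frac{p_i}{p_i+\cdots+p_d}\,\mathbf 1[a\ge i]
\]
for which $\zeta_i(X)$ has variance 1. Each $\zeta_i(X)$ has mean 0, and $\zeta_i$ is constant on the support of $\zeta_j$ when $i<j$. Hence $1,\zeta_1,\ldots,\zeta_n$ is an orthonormal basis of the functions on $\Sigma$, and
\begin{equation}
\E[\zeta_i(X)\zeta_j(X)\zeta_l(X)]=0\qquad\text{for distinct }i,j,l.\label{eq:third}
\end{equation}

Put $\zeta=(\zeta_1,\ldots,\zeta_n)$ and $I(a)=-\log p_a$. For $v\in\Z^d$, define
\[
|v|=\sum_av_a,\qquad \zeta(v)=\sum_av_a\zeta(a),\qquad I(v)=\sum_av_aI(a).
\]
Note that $|v|$ is a signed sum. The map $v\mapsto(|v|,\zeta(v))$ extends to a linear automorphism of $\R^d$. We write $q^v=\prod_aq_a^{v_a}$, so that $p^v=c^{-I(v)}$.

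\subsection{The Entropy Lattice}

Intuitively, a pair $(v,\kappa)\in\Z^d\times\Z$ describes a cycle that reads $v_a$ copies of each letter $a$ and emits $\kappa$ digits. We record its length, its deviation from the frequencies $p$, and the information it wastes. Formally, let
\[
\Lambda_W=\bigl\{\bigl(|v|/W,\ \zeta(v),\ W(I(v)-\kappa)\bigr):(v,\kappa)\in\Z^d\times\Z\bigr\}\subseteq\R^{d+1}.
\]
The covolume of this lattice does not depend on $W$. For $(z,b)\in\Z^d\times\Z$, define $\alpha\in\R$ and $\beta\in\R^n$ by
\begin{equation}
z_a+bI(a)=\alpha+\beta\cdot\zeta(a),\qquad a\in\Sigma.\label{eq:dual}
\end{equation}
The inner product of $(W\alpha,\beta,-b/W)$ with the point of $\Lambda_W$ given by $(v,\kappa)$ is $z\cdot v+b\kappa$. Thus these vectors form the dual lattice $\Lambda_W^*$.

Let $\rho_W$ and $\rho_W^*$ be the covering radii of $\Lambda_W$ and $\Lambda_W^*$. Both are $\Omega(1)$. Also $\rho_W=O(W)$, since $v$ can be chosen to match the first $d$ coordinates of any point within $O(1)$, and then $\kappa$ to match the last within $W$.

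\section{Basic Results}\label{sec:basic}

A finite protocol for a generic source is automatically correct for all sources.

\begin{lemma}[cf.\ \cite{MP}]\label{lem:generic}
A reduction from a generic source is universal.
\end{lemma}
\begin{proof}
Fix $y$. Under a source $q$, the probability that the output begins with $y$ is a hitting probability in a finite Markov chain whose transition graph does not depend on $q$. By Cramer's rule it is a rational function of $q_1,\ldots,q_n$ over $\mathbb Q$. If it equals $c^{-|y|}$ at a generic point, then it does so identically.
\end{proof}

\subsection{Typical Lattices}

A function $f$ is \emph{$(C,\gamma)$-good} on a set if, for every ball $B$ in that set and every $\theta>0$, the inequality $|f|<\theta\sup_B|f|$ holds on at most a fraction $C\theta^\gamma$ of $B$. We use two results of Kleinbock and Margulis.
\begin{itemize}
\item Let $\mathcal F$ be a finite-dimensional space of real analytic functions on a connected open subset of $\R^n$. Every point has a neighborhood on which all members of $\mathcal F$, and all finite maxima of their absolute values, are $(C,\gamma)$-good for some common $C,\gamma>0$ \cite[Lemma 3.1, Proposition 3.4]{KM}.
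\item Let $B\subseteq\R^n$ be a ball, let $\widetilde B$ be its concentric dilation by $3^{d+1}$, let $g:\widetilde B\to\mathrm{GL}_{d+1}(\R)$ be continuous, and let $0<\theta_0\le1/(d+1)$. For a nonzero primitive subgroup of $\Z^{d+1}$ with basis $w_1,\ldots,w_j$, let $f(p)$ be the largest absolute coordinate of $g(p)w_1\wedge\cdots\wedge g(p)w_j$. Suppose every such $f$ is $(C,\gamma)$-good on $\widetilde B$ and has $\sup_Bf\ge\theta_0$. Then for $\theta\le\theta_0$, the lattice $g(p)\Z^{d+1}$ has a nonzero vector shorter than $\theta$ on at most a fraction $C'(\theta/\theta_0)^\gamma$ of $B$, where $C'$ depends only on $C$ and $d$ \cite[Theorem 5.2]{KM}.
\end{itemize}

\begin{lemma}\label{lem:typical}
For almost every $p$, both $\rho_W$ and $\rho_W^*$ are $\Ot(1)$.
\end{lemma}
\begin{proof}
Write $\Lambda_W=D_WU(p)\Z^{d+1}$, where $D_W=\mathrm{diag}(1/W,1,\ldots,1,W)$ and $U(p)$ is analytic in $p$. Take $g=D_WU$. The coordinates of the wedge products lie in the span of the minors of $U$. Hence near any given source, the functions $f$ are good with constants independent of $W$. Let $B$ be a sufficiently small ball around that source.

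The map $D_W$ does not shrink any wedge coordinate that involves the last axis. These coordinates of $U(p)w_1\wedge\cdots\wedge U(p)w_j$ all vanish only if the form $I(v)-\kappa$ vanishes on the span of the $w_i$. For a nonzero real subspace this cannot happen at every $p\in B$, as the functions $1,\log p_1,\ldots,\log p_d$ are linearly independent. The Grassmannian is compact, and a nonzero integer wedge has norm at least 1. Thus $\sup_Bf\ge\theta_0$ for some $\theta_0>0$ independent of $W$ and of the subgroup.

Apply the theorem with $W=2^i$ and $\theta=i^{-2/\gamma}$. By the Borel--Cantelli lemma, for almost every $p\in B$ the shortest nonzero vector of $\Lambda_W$ has length at least $1/\Ot(1)$ at these $W$, and therefore at all large $W$. By the theorems of Minkowski and Mahler \cite[Ch.~VIII]{Cassels}, all successive minima of $\Lambda_W$ and $\Lambda_W^*$ are then $\Ot(1)$. So are the covering radii. Countably many such balls cover all sources.
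\end{proof}

\subsection{Positions and Clocks}

The next lemma says that a stationary chain that approximately follows both a random walk and a clock must have many states. The errors are controlled only in expectation, so occasional large jumps are allowed.

\begin{lemma}\label{lem:track}
For every $C_0$ there is $\omega>0$ such that the following holds for large $W$. Let $s,s'$ be identically distributed random elements of an $N$-element set $S$, and let the letter $X$ be independent of $s$. Suppose that $0<P\le\omega W^2$, and that $u:S\to\R^n$ and $\tau:S\to\R/P\Z$ satisfy
\[
u(s')=u(s)+\zeta(X)+\eta,\qquad \tau(s')=\tau(s)+1+\chi,
\]
where $\E\norm\eta\le C_0/W$ and $\E|\chi|\le\omega/\ln W$. Then $N=\Omega(W^nP)$.
\end{lemma}
\begin{proof}
Let $r$ be a large constant. In $\R^n\times\R/P\Z$, take the indicator of the $r$-neighborhood of the image of $(u,\tau)$ and mollify it at radius $r$. The resulting function $g$ has values in $[0,1]$ and equals 1 on that image. Its $j$th derivatives are $O(r^{-j})$ and its integral is $O(Nr^{n+1})$.

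Let $Z$ be a standard Gaussian vector in $\R^n$. For $\omega W^2\le T\le2\omega W^2$, put
\[
g_t(u,\tau)=\E\,g(u+\sqrt t\,Z,\tau+t),\qquad f=\int_0^Tg_t\,dt.
\]
With $\nabla$ and $\Delta$ acting on $u$, the heat equation gives
\begin{equation}
\partial_\tau f+\tfrac12\Delta f=g_T-g.\label{eq:heat}
\end{equation}
Differentiating either $g$ or the Gaussian density shows that $\nabla^jg_t=O(\min(r^{-j},t^{-j/2}))$. Hence
\[
\nabla f=O(\sqrt T),\qquad\nabla^2f=O(\ln W),\qquad\nabla^3f,\ \nabla^4f=O(1/r).
\]
By \eqref{eq:heat}, $\partial_\tau f=O(\ln W)$. Differentiating \eqref{eq:heat} shows in turn that $\nabla\partial_\tau f$, $\Delta\partial_\tau f$, and $\partial_\tau^2f$ are $O(1/r)$.

The vector $\zeta(X)$ is bounded, with mean 0 and identity covariance. Taylor's theorem therefore gives, at every point,
\[
\E f(u+\zeta(X),\tau+1)-f(u,\tau)=g_T(u,\tau)-g(u,\tau)+O(1/r).
\]
Now $f$ has the same expectation at $(u(s),\tau(s))$ as at $(u(s'),\tau(s'))$. Accounting for $\eta$ and $\chi$ by the bounds on first derivatives, we obtain
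\[
\E\,g_T(u(s),\tau(s))=1+O(1/r+C_0\sqrt\omega+\omega)\ge\tfrac12,
\]
provided $r$ is large and $\omega$ is small.

Integrate this over $T\in[\omega W^2,\omega W^2+P]$. The Gaussian density is $O(W^{-n})$, and $\tau+T$ runs once around the circle. Thus $P/2\le O(W^{-n})\int g=O(NW^{-n})$.
\end{proof}

\subsection{The Lower Bound}

\begin{theorem}\label{thm:lower}
There is a constant $C$ such that the following holds for large $W$. Suppose that a universal protocol with $N$ states has loss at most $W^{-2}$ at $p$. If $(z,b)\in\Z^d\times\Z$ satisfies
\begin{equation}
|\alpha|\ \ge\ C\ln W\Bigl(\frac{1+|b|}{W^2}+\frac{\norm\beta}W\Bigr),\label{eq:clock}
\end{equation}
with $\alpha,\beta$ as in \eqref{eq:dual}, then $N=\Omega(W^{d-1}/|\alpha|)$. In particular, every such protocol has $N=\Omega(W^d/(\rho_W^*\ln W))$.
\end{theorem}
\begin{proof}
We may assume that every state is reachable. For each source $q$, define
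\[
\phi_q(s)=\sup\{\log q(x)+|y|:\delta(s_0,x)=(s,y)\},
\]
where $q(x)$ is the probability of the string $x$. Reading $x$ forces the output to begin with $y$, so universality gives $q(x)\le c^{-|y|}$. Thus $\phi_q$ is finite. If $\delta(s,a)=(s',y)$, then appending $a$ to the strings that reach $s$ shows that
\begin{equation}
\ell_q(s,a):=\phi_q(s')-\phi_q(s)-\log q_a-|y|\ \ge\ 0.\label{eq:slack}
\end{equation}

Draw $s$ from the Ces\`aro limit of the state distributions under $p$. Draw $X$ independently from $p$, and let $(s',y)=\delta(s,X)$. Then $s$ and $s'$ have the same distribution, so the potentials cancel in expectation:
\[
\E\,\ell_q(s,X)\le D(p\|q)+W^{-2},\qquad\text{where }D(p\|q)=\sum_ap_a\log(p_a/q_a).
\]

We first construct the position. For $1\le i\le n$, let $q^{(i)}_a=p_a(1+\zeta_i(a)/W)$. This is a source with $D(p\|q^{(i)})=O(W^{-2})$. Put $u_i=W\ln c\cdot(\phi_{q^{(i)}}-\phi_p)$. By \eqref{eq:slack},
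\[
u_i(s')-u_i(s)=W\ln(1+\zeta_i(X)/W)+W\ln c\cdot(\ell_{q^{(i)}}-\ell_p)(s,X).
\]
Both slack terms are nonnegative with mean $O(W^{-2})$. Hence $u(s')-u(s)=\zeta(X)+\eta$ with $\E\norm\eta=O(1/W)$.

For the clock, \eqref{eq:dual} and \eqref{eq:slack} show that the function $-b\phi_p-\beta\cdot u$ changes from $s$ to $s'$ by
\[
\alpha-(z_X+b|y|)-b\ell_p(s,X)-\beta\cdot\eta.
\]
The term in parentheses is an integer. So let $P=1/|\alpha|$ and $\tau=-(b\phi_p+\beta\cdot u)/\alpha$ modulo $P$. Then $\tau$ advances by $1+\chi$, where
\[
\E|\chi|=O(|b|W^{-2}+\norm\beta W^{-1})/|\alpha|.
\]
For $C$ large, \eqref{eq:clock} gives the hypotheses of Lemma~\ref{lem:track}, and the first claim follows.

For the second, take a point of $\Lambda_W^*$ within $\rho_W^*$ of $(C'\rho_W^*\ln W,0,0)$, where $C'$ is a large constant. It has $\norm\beta\le\rho_W^*$, $|b|\le W\rho_W^*$, and $W\alpha=(C'\ln W+O(1))\rho_W^*$, so it satisfies \eqref{eq:clock}.
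\end{proof}

\begin{example}\label{ex:worst}
Suppose that $c-1$ divides $d-1$. A full $c$-ary tree with $d$ leaves gives a source $p^0$ with $p_a^0=c^{-z_a}$ for integers $z_a$. Let $p$ be a generic source at small distance $t$ from $p^0$, and take $b=-1$. The left side of \eqref{eq:dual} is $\log(p_a/p_a^0)$, so $\alpha=D(p\|p^0)=\Theta(t^2)$ and $\norm\beta=O(t)$. Condition \eqref{eq:clock} holds when $t$ is about $C'\ln W/W$ with $C'$ large. By Lemma~\ref{lem:generic},
\[
N_p(W^{-2})=\Omega(W^{d+1}/\ln^2W),
\]
although $p^0$ itself has a lossless reduction with one state.
\end{example}

\section{Reductions}\label{sec:red}

In this section we construct the protocols.

\begin{theorem}\label{thm:upper}
For every source $p$ and large integer $W$, there is a universal protocol with $\Ot(\rho_WW^d)$ states whose loss at $p$ is $\Ot(W^{-2})$.
\end{theorem}

Intuitively, the protocol keeps letter counts. Whenever $c$ histories that are equally likely under every source arrive at the same counts, it may emit a digit saying which one occurred and forget the difference. To keep the counts small, it works in stages of length $\Ot(W)$ and subtracts a fixed vector after each stage.

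The same states can be reused only if the weights of the histories are the same after a stage as before. But diffusion spreads the weights out. We therefore use a small family of weight profiles, each of which evolves, up to a very small remainder, into a nonnegative combination of members of the family. A change of profile is expensive but happens only once in about $W$ stages.

Put $m=\lceil\ln^2W\rceil$ and $J=m^2$. Note that $e^{-\Omega(m)}$ is negligible.

\subsection{Profiles}

The functions $f_\pm(x)=\cos(\sqrt3\,x/2\mp\pi/6)$ are positive on $[-1,1]$. They satisfy $f_+'=f_--f_+/2$ and $f_-'=f_-/2-f_+$. For integers $|j|\le m$, put $B_j=f_+^{m+j}f_-^{m-j}$. For $|j|\le m/2$ we have
\begin{equation}
B_j'=(m+j)B_{j-1}-jB_j-(m-j)B_{j+1}.\label{eq:first}
\end{equation}
Differentiating again gives, for bounded $s$,
\begin{equation}\label{eq:second}
\begin{split}
B_j''+(2j+s)B_j'={}&(m+j)(m+j-1)B_{j-2}+(1+s)(m+j)B_{j-1}\\
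&+O(m^2)B_j\\
&+(1-s)(m-j)B_{j+1}+(m-j)(m-j-1)B_{j+2},
\end{split}
\end{equation}
where the coefficient $O(m^2)$ does not depend on $x$. All the other coefficients are positive when $|s|<1$. This is the reason for our choice of $B_j$.

For $h\in\Z^n$ with $\norm h\le m/10$, let $G_h(x)=\prod_iB_{h_i}(x_i)$. On $[-1,1]$ we have $-O(m)\le(\ln B_j)''\le-m$, and $(\ln B_j)'(0)=j$. Hence on the cube $[-1,1]^n$, the function $G_h$ lies between $e^{-O(m)}$ and 1 and has a unique maximum $x^h$, with
\begin{gather}
h_i=C_imx_i^h\text{ for some }1\le C_i\le O(1),\qquad
G_h(x)\le e^{-m\norm{x-x^h}^2/2}G_h(x^h),\label{eq:peak}\\
x\cdot\nabla\ln G_h(x)\le\norm h\norm x-m\norm x^2.\label{eq:inward}
\end{gather}

To cut off the tails, let $\Phi(x)=\exp(\frac m2(\norm x^2-\frac14))$, and define the \emph{profile}
\[
F_h(x)=\begin{cases}(1-\Phi(x))G_h(x),&1-\Phi(x)\ge W^{-3},\\0,&\text{otherwise.}\end{cases}
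\]
All profiles have the same support, which lies in the ball $\norm x<1/2$. On it they take values between $e^{-O(m)}$ and 1. For $\norm x\le1/4$, $\Phi(x)$ is negligible. Call $h$ \emph{active} if $\norm h\le m/20$.

\begin{lemma}\label{lem:profile}
Let $h$ be active, and let $v\in\Z^d$ satisfy
\begin{equation}
|v|=m^4W+O(W),\qquad\zeta(v)=m^4h+O(1).\label{eq:stride}
\end{equation}
Let $V$ be the vector of letter counts of $|v|$ draws from $p$, and let $\xi=\zeta(v-V)/W$. There are constants $P_{h'}\ge0$, indexed by the $h'$ with $\norm{h'-h}\le4$, such that
\[
\E F_h(x+\xi)\ge\sum_{h'}P_{h'}F_{h'}(x)\qquad\text{for all }x.
\]
Here $P_h=1+O(m^6/W)$, and $P_{h'}=O(m^6/W)$ for $h'\ne h$. For $\norm x\le1/4$, the two sides agree within a factor $1+\Ot(W^{-3})$.
\end{lemma}
\begin{proof}
We may assume that $x$ is in the common support. Put $\lambda=|v|/W^2=\Theta(m^4/W)$. The vector $\xi$ has mean $\lambda(h+o(1))$ and covariance $\lambda$ times the identity. Its cumulants of order $j\ge3$ are $O(\lambda W^{2-j})$. Let
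\[
A=\E\xi\cdot\nabla+\frac\lambda2\Delta=\frac\lambda2\sum_i\bigl(\partial_i^2+(2h_i+o(1))\partial_i\bigr).
\]
Let $A_3$ be the third-order operator in which the coefficient of $\partial_i\partial_j\partial_l$, summed over ordered triples, is one sixth of the corresponding cumulant. Put $K=1+A+A^2/2+A_3$.

Write $\E'$ for expectation restricted to the event $\norm\xi\le1/m$. By Hoeffding's inequality, the complement has probability at most $e^{-\sqrt W}$, and $\norm\xi=O(m^4)$ always. If $g$ is $G_h$ or $G_h\Phi$, then its derivatives of order at most six are $\Ot(g(x))$ within distance $1/m$ of $x$. Expand $g$ to fifth order and express the moments of $\xi$ as sums of products of cumulants. The remainder has $\E\norm\xi^6=\Ot(W^{-3})$, and every product not included in $K$ is also $\Ot(W^{-3})$. Thus
\begin{equation}
\E'g(x+\xi)=Kg(x)+\Ot(W^{-3})g(x).\label{eq:taylor}
\end{equation}

By \eqref{eq:first}, $KG_h=\sum_{h'}P_{h'}G_{h'}$ with coefficients of the stated sizes. We claim that they are nonnegative. By \eqref{eq:third}, no term of $A_3$ involves three distinct variables. So any $h'\ne h$ that occurs is of one of two kinds.
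\begin{itemize}
\item One coordinate changes by 1 or 2. By \eqref{eq:second}, $A$ contributes a positive $\Omega(\lambda)$. The other terms contribute $\Ot(W^{-2})$.
\item Two coordinates change by 1 or 2 each, or one changes by 3 or 4. Then $A$ contributes nothing, and $A^2$ contributes products of two coefficients of \eqref{eq:second}. A coefficient taken from a row $j\ne h_i$ belongs to a step away from $h_i$. In that row $s=2(h_i-j)+o(1)$, so the coefficient is positive. Hence $A^2/2$ contributes a positive $\Omega(\lambda^2)$, whereas $A_3$ contributes $O(\lambda m^3/W)=o(\lambda^2)$.
\end{itemize}

It remains to account for the cutoff. Since $\nabla\ln\Phi=mx$, the product rule and \eqref{eq:inward} give
\begin{align*}
\frac{K(G_h\Phi)-\Phi KG_h}{G_h\Phi}
&=\lambda m\Bigl(x\cdot\frac{\E\xi}\lambda+x\cdot\nabla\ln G_h+\frac{n+m\norm x^2}2\Bigr)+\Ot(W^{-2})\\
&\le\lambda m\bigl(2\norm h\norm x-m\norm x^2/2+O(1)\bigr).
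\end{align*}
For $\norm x\ge1/4$ this is at most $-\lambda$, because $h$ is active. For $\norm x<1/4$, $\Phi$ is negligible. Now $F_h\ge0$ everywhere, and $F_h\ge(1-\Phi-W^{-3})G_h$ on the cube. In either case \eqref{eq:taylor} yields
\[
\E F_h(x+\xi)\ge(1-\Phi)KG_h+\lambda\Phi G_h-\Ot(W^{-3})G_h,
\]
with the right side evaluated at $x$. If $\Phi\ge1/2$, the second term absorbs the third. If $\Phi<1/2$, the third is $\Ot(W^{-3})F_h(x)$, and we absorb it by lowering $P_h$ by $\Ot(W^{-3})$.

The last assertion follows from \eqref{eq:taylor} and the bound $\E F_h(x+\xi)\le\E'G_h(x+\xi)+e^{-\sqrt W}$.
\end{proof}

\subsection{Modes}

Let $r=\lceil\rho_W\rceil$. For each active $h$, choose $(v,\kappa)$ whose point in $\Lambda_W$ is within $r$ of $r\cdot(m^4,m^4h,m^7)$. Then
\[
\gamma_h:=(I(v)-\kappa)/r=(m^7+O(1))/W.
\]
Split $v$ into $r$ integer vectors, each equal to $v/r+O(1)$. Each satisfies \eqref{eq:stride}.

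Assign these vectors as the \emph{strides} $v_\mu$ of $r$ \emph{modes} $\mu=(h,i)$, $i\in\Z/r\Z$. The successor of $\mu$ is $\mu^+=(h,i+1)$. Starting from $\theta_{(h,0)}=0$, define offsets $\theta_\mu\in[0,1)$ and positive integers $\kappa_\mu$ by
\begin{equation}
\kappa_\mu+\theta_{\mu^+}=\theta_\mu+I(v_\mu)-\gamma_h.\label{eq:gain}
\end{equation}
This is consistent around the cycle, because $I(v)-r\gamma_h$ is an integer. For inactive $h$ we add one \emph{terminal} mode $(h,0)$ with offset 0.

Below, $u$ denotes a vector in $\Z^d$ with $|u|=0$, and $x=\zeta(u)/W$ is its \emph{position}. For $v\in\Z^d$ put $\low(v)=\lfloor I(v)\rfloor-J$. For $\mu=(h,i)$, let $M_\mu(u)$ be
\[
c^{\theta_\mu+I(u)}F_h(x)
\]
rounded down to a multiple of $c^{\low(u)+3}$. The relative rounding error is negligible. Only $O(W^n)$ vectors $u$ have $M_\mu(u)\ne0$, and they have $\norm u=O(W)$.

\subsection{Tokens}\label{sec:tokens}

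A \emph{token} has a level $j\in\Z$ and mass $c^j$. The \emph{standard tokens} of a number with a finite base-$c$ expansion include as many tokens of level $j$ as its digit in place $j$. A \emph{fusion} replaces $c$ tokens of level $j$, labeled by the $c$ digits, with one token of level $j+1$. During a stage the protocol holds one token. When that token is fused, the protocol emits its label and holds the new token.

For a nonterminal mode $\mu$, we attach a set of tokens to each \emph{node} $v\in\Z^d$ with $0\le|v|\le|v_\mu|$. At a node $u$ with $|u|=0$, take the standard tokens of $M_\mu(u)$. Their levels lie strictly between $-mW$ and $mW$. At any other node $v$:
\begin{itemize}
\item take the disjoint union of the token sets at the nodes $v-e_a$, $a\in\Sigma$, where $e_a$ is a unit vector;
\item while some level has at least $2c-1$ tokens, fuse $c$ of them;
\item discard the tokens of level below $\low(v)$.
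\end{itemize}
All choices are fixed in advance. Let $M_\mu(v)$ be the mass that remains.

Before discarding, the normalized mass $p^vM_\mu(v)$ is the $p$-average of the normalized masses at the predecessors of $v$. It is therefore at most $c$, so each node has $O(J)$ tokens. Discarding lowers it by $O(c^{-J})$. Writing $M'(u)=c^{-\kappa_\mu}M_\mu(u+v_\mu)$, we obtain from \eqref{eq:gain}
\begin{equation}
M'(u)=c^{\gamma_h+\theta_{\mu^+}+I(u)}\bigl(\E F_h(x+\xi)-O(|v_\mu|c^{-J})\bigr),\label{eq:evolve}
\end{equation}
where $\xi$ is as in Lemma~\ref{lem:profile} for the stride $v_\mu$.

\begin{lemma}\label{lem:split}
Let $\mu=(h,i)$ be nonterminal.
\begin{enumerate}
\item[\upshape(i)] There are nonnegative multiples $Q_{h'}=\Ot(1/W)$ of $c^{-J}$, indexed by the $h'$ with $\norm{h'-h}\le4$ and independent of $u$, such that
\[
M'(u)=M_{\mu^+}(u)+\sum_{h'}Q_{h'}M_{(h',0)}(u)+R(u).
\]
Here $R(u)\ge\Omega(W^{-3})M'(u)$ always, and $R(u)\le\Ot(W^{-3})M'(u)$ if $\norm x\le1/4$.
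\item[\upshape(ii)] The standard tokens of $c^{\kappa_\mu}M_{\mu^+}(u)$ can be assembled by fusions from a subset of the tokens at $u+v_\mu$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Take $Q_{h'}=c^{\gamma_h+\theta_{\mu^+}}P_{h'}$ for $h'\ne h$, and
\[
Q_h=c^{\theta_{\mu^+}}(c^{\gamma_h}P_h-1)-W^{-3},
\]
all rounded down to multiples of $c^{-J}$. We have $Q_h>0$ because $\gamma_h\sim m^7/W$.

Outside the support of the profiles, $R(u)=M'(u)$. Inside it, the profiles in the sum are within constant factors of $F_h$. All rounding errors, including the one in \eqref{eq:evolve}, are negligible relative to $M_{\mu^+}(u)$. By Lemma~\ref{lem:profile}, the term $W^{-3}$ withheld from $Q_h$ leaves $R(u)\ge\Omega(W^{-3})M_{\mu^+}(u)$. Since $M'(u)-R(u)\le2M_{\mu^+}(u)$, the lower bound follows. The upper bound follows from the last assertion of Lemma~\ref{lem:profile}.

(ii) Call a token set \emph{full from $j_0$} if it has at least $c-1$ tokens at every level that is at least $j_0$ and below its top level. Unions and our fusion rule preserve this property. The initial sets are vacuously full from $mW$, and $\low$ does not decrease along edges. By induction, the set at $v$ is full from $\max(mW,\low(v))$.

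Assume $M_{\mu^+}(u)>0$. Then $\low(u+v_\mu)=\Omega(m^4W)$, so the available set is full from this level. By \eqref{eq:gain}, $\kappa_\mu+\low(u)+3\ge\low(u+v_\mu)$, so no required token lies below it. It follows that for every $j$, the available mass at levels at most $j$ is at least the required mass at those levels. Below the top level this is fullness, and from the top level on it is (i).

Now assemble the required tokens in increasing order of level. When one of level $j$ is needed, the unused tokens of level at most $j$ have mass at least $c^j$. Some of them can be fused into one token of level $j$. Otherwise, fusing as long as possible would leave at most $c-1$ tokens at each lower level, with total mass less than $c^j$.
\end{proof}

\subsection{Arbitrary $\Rightarrow$ $c$-Uniform}

The protocol sometimes needs \emph{fresh} randomness. It obtains this from additional input letters, which are not added to the counts. A fair bit is obtained by reading pairs of letters until they differ and comparing the two. A uniform digit is then obtained by rejection. Both are exact for every source and use $O(1)$ states and $O(1)$ expected letters.

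A coin of rational bias $a/b$ uses $O(\ln b)$ states and $O(1)$ expected letters. Generate a random $\lceil\log_2b\rceil$-bit integer from the top bit down, stop once it has been compared with $a$ and $b$, and retry if it is at least $b$. A choice among several alternatives is a sequence of such coins.

Write $M_0$ for $M_{(0,0)}$.

\begin{lemma}\label{lem:start}
There is a procedure with $\Ot(W^d)$ states that, for every source $q$, has finite expected length and either fails or returns a vector $u$. The probability of returning $u$ is a positive multiple of $q^uM_0(u)$, the multiple being independent of $u$. For $q=p$, the procedure reads $\Ot(W^2)$ letters in expectation and succeeds with probability at least $1/\Ot(1)$.
\end{lemma}
\begin{proof}
Choose $2^L=O(W)$ exceeding the absolute value of every coordinate on the support of $M_0$. For $a\le n$, choose a rational $\sigma_a=(1+O(1/W))p_d/p_a$ with numerator and denominator $O(W)$.

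We can toss a coin with odds $z_a=\sigma_aq_a/q_d$ as follows. Accept the letter $a$ as heads with probability $\sigma_a/(1+\sigma_a)$, accept the letter $d$ as tails with probability $1/(1+\sigma_a)$, and otherwise retry. A walk driven by this coin from 0 reaches $2^i$ before $-2^i$ with odds $z_a^{2^i}$, in at most $4^i$ expected steps.

Use these walks for $0\le i\le L$ to generate the binary digits of $u_a+2^L$. Do this for each $a\le n$, and put $u_d=-\sum_{a\le n}u_a$. The resulting $u$ has probability proportional to $q^u\sigma^u$, where $\sigma^u=\prod_{a\le n}\sigma_a^{u_a}$.

Accept $u$ with probability $M_0(u)\sigma^{-u}$ divided by the maximum of this quantity. This is a rational number with $\Ot(W)$ digits. Storing $u$ takes $O(W^n)$ states, and the walk or the final coin multiplies this by $\Ot(W)$.

For $q=p$, each $u$ in the box has probability $\Theta(W^{-n})$, and $M_0(u)\sigma^{-u}=\Theta(F_0(x))$. The acceptance probability is thus $\Omega(1)$ when $\norm x\le m^{-1/2}$. This event has probability $\Omega(m^{-n/2})$.
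\end{proof}

Formally, the protocol repeats the following \emph{round}. Operations that read no input are folded into the preceding transition.
\begin{enumerate}
\item \emph{Start.} Run the procedure of Lemma~\ref{lem:start}, ending the round if it fails. Choose a standard token of $M_0(u)$ with probability proportional to its mass. If its level is $j$, emit $mW+j$ fresh digits. Enter mode $(0,0)$ at node $u$.
\item \emph{Stage.} If the mode $\mu$ is terminal, end the round. Otherwise read $|v_\mu|$ letters. On the letter $a$, move from node $v$ to $v+e_a$ and follow the fusions there. If the token is discarded, end the round.
\item \emph{Continue.} At the final node $u+v_\mu$, follow the assembly of Lemma~\ref{lem:split}(ii). If the token is used, lower the level of the resulting token by $\kappa_\mu$. Go to step 2 in mode $\mu^+$ at node $u$.
\item \emph{Repair.} Otherwise let $j+\kappa_\mu$ be the level of the token. For each $h'$, select each standard token of $M_{(h',0)}(u)$, of level $j'$ say, with probability
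\[
Q_{h'}c^{j'}/(M'(u)-M_{\mu^+}(u)).
\]
Emit $j'+2J-j$ fresh digits. Go to step 2 in mode $(h',0)$ at node $u$, holding the selected token. With the remaining probability, end the round.
\end{enumerate}
In step 4, both $j$ and $j'$ lie between $I(u)-J-O(1)$ and $I(u)+O(1)$. The number of fresh digits is therefore nonnegative and $O(J)$. The selection probabilities are rationals with $O(J)$ digits, so a repair takes $\Ot(1)$ states and expected letters.

There are $\Ot(r)$ modes, each with $\Ot(W^d)$ nonempty nodes and $O(J)$ tokens per node. Step 1 takes $\Ot(W^d)$ states. The total is $\Ot(\rho_WW^d)$, as required.

\subsection{Correctness}

\begin{lemma}\label{lem:inv}
Fix a source $q$, an index $t$, and a mode $\mu$. There is a function $g:\Z\to[0,\infty)$, vanishing below $mW$, with the following property. Consider any token of level $j$ at any node $v$, including tokens about to be fused or discarded. The probability that the $t$th visit to step 2 is in mode $\mu$ and reaches this token, with output $y$ so far in the round, is
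\[
q^vg(|y|-j).
\]
The same holds for the tokens formed in the assembly of step 3.
\end{lemma}
\begin{proof}
In step 1, the factor $c^j$ from the choice of token cancels the factor $c^{-j}$ from the fresh digits. This gives the claim at the start of the first stage.

Reading $a$ multiplies both the probability and $q^v$ by $q_a$. In a fusion, a string $y$ followed by a digit arises from exactly one of the $c$ tokens, and both the length and the level increase by one. The empty string cannot arise. This agrees with the formula, because all levels exceed $-mW$.

It remains to pass to the next stage. Step 3 contributes
\[
q^u\cdot q^{v_\mu}g(|y|-j'-\kappa_\mu)
\]
to every standard token of $M_{\mu^+}(u)$, where $j'$ is its level. In step 4, a leftover token of level $j+\kappa_\mu$ contributes
\[
q^{u+v_\mu}g(|y|-j'-2J-\kappa_\mu)\cdot\frac{Q_{h'}c^{j'}}{M'(u)-M_{\mu^+}(u)}\cdot c^{-(j'+2J-j)}
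\]
to a standard token of $M_{(h',0)}(u)$ of level $j'$. The leftover tokens satisfy $\sum c^j=M'(u)-M_{\mu^+}(u)$, so their total contribution is
\[
q^u\cdot q^{v_\mu}Q_{h'}c^{-2J}g(|y|-j'-2J-\kappa_\mu).
\]
Each contribution is $q^u$ times a function of $|y|-j'$ that does not depend on $u$ or on the token. Summing over the previous mode completes the induction.
\end{proof}

Summing over $y$ shows that, given $t$ and $\mu$, a token of level $j$ at node $v$ is reached with probability
\begin{equation}
q^vc^j\Big/\sum_uq^uM_\mu(u).\label{eq:law}
\end{equation}
In particular, given the final node of a stage that is not ended by a discard, the token is distributed in proportion to mass. Step 4 then ends the round with probability $R(u)/M'(u)=\Omega(W^{-3})$. Hence rounds have finite expected length for every source.

By Lemma~\ref{lem:inv}, the probability that a round ends with output $y$ depends only on $|y|$. The rounds are independent, and their output is nonempty with positive probability. So the output is almost surely infinite, and given the output lengths of all rounds, its digits are independent and uniform. Thus the protocol is universal.

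\subsection{Efficiency}

From now on the source is $p$. Let $T$ be the number of nonterminal stages in a round, and let $T'$ be the number of repairs.

\begin{lemma}\label{lem:life}
$\E T\ge W^3/\Ot(1)$ and $\E T'=\Ot(\E T/W)$.
\end{lemma}
\begin{proof}
Fix a small constant $\omega>0$. Condition on the $t$th visit to step 2 being in mode $\mu=(h,i)$. By \eqref{eq:law}, the starting position has probability proportional to $F_h$, up to rounding. The positions form a lattice of mesh $O(1/W)$. By \eqref{eq:peak}, the starting position is within $\omega$ of $x^h$ except with negligible probability.

Suppose that $\mu$ is nonterminal. The stage moves the position by $-\xi$, which has norm at most $1/m$ except with negligible probability. Outside these events the final position has norm at most $1/4$. The normalized mass discarded at each of the polynomially many nodes is $O(c^{-J})$, while the denominator in \eqref{eq:law} is at least $e^{-O(m)}$. So a discard has negligible probability.

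By Lemma~\ref{lem:split}(i), a repair now has probability $\Ot(1/W)$, which gives the second claim. A repair that selects no token has probability $\Ot(W^{-3})$. Step 1 succeeds with probability at least $1/\Ot(1)$. For the first claim, it therefore suffices to show that, given this success, a terminal mode is reached within $W^3$ stages with negligible probability.

Exclude the negligible events above for all these stages. The first position is within $\omega$ of 0. If a stage starts with coordinate $x_l\ge2\omega$, then $h_l\ge\omega m$ by \eqref{eq:peak}. By \eqref{eq:stride}, its stride then has
\[
\zeta_l(v_\mu)\ge\omega m|v_\mu|/(2W).
\]
For $x_l$ to exceed $4\omega$, a run of consecutive stages of this kind must raise it by at least $\omega$. The $\ell$ letters $X$ read in those stages then satisfy
\[
\sum\zeta_l(X)\ \ge\ \omega W+\frac{\omega m\ell}{2W}\ \ge\ \omega\sqrt{2m\ell}.
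\]

Whether a letter belongs to a stage is decided before it is read. Hence the letters of the stages form an initial segment of an i.i.d.\ sequence. By Hoeffding's inequality, any given interval of that sequence satisfies the last inequality with probability $e^{-\Omega(m)}$. There are only polynomially many intervals to consider. The same argument applies to $-x_l$.

Thus, except with negligible probability, all coordinates of the position stay in $[-4\omega,4\omega]$. Then \eqref{eq:peak} gives $\norm h=O(\omega m)$ throughout. For $\omega$ small, $h$ stays active.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Only the loss remains to be bounded. Let $V$ be the count vector of all letters read in the stages of a round. Suppose that $T\ge1$, and let $\mu_1,\ldots,\mu_T$ be the modes of those stages.

The output length minus the level of the current token is $mW$ after step 1. It is unchanged by fusions, and it increases by at least $\kappa_\mu$ in passing to the next stage. As levels exceed $-mW$, the round emits at least $\sum_{t<T}\kappa_{\mu_t}$ digits.

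The offsets in \eqref{eq:gain} telescope except at repairs, and each repair loses less than 1. Also $V-\sum_{t<T}v_{\mu_t}$ is the difference of two starting nodes plus the counts of the last stage, so it has norm $\Ot(W)$. The round therefore emits at least
\[
I(V)-\Ot(T/W)-T'-\Ot(W)
\]
digits. This also holds when $T=0$.

By Wald's identity, $\E I(V)=H(p)\E|V|$. The expected number of letters read outside the stages is $\Ot(W^2+\E T')$. By Lemma~\ref{lem:life}, the expected entropy consumed in a round exceeds the expected output by at most
\[
\Ot(W^2+\E T/W)=\Ot(\E T/W).
\]
The expected length of a round is at least $W(\E T-1)$. By the renewal-reward theorem, the loss is $\Ot(W^{-2})$.
\end{proof}

\subsection{The Optimal Tradeoff}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Almost every $p$ is generic and satisfies Lemma~\ref{lem:typical}. For such $p$, Lemma~\ref{lem:generic} and Theorem~\ref{thm:lower} with $W=\eps^{-1/2}$ give the lower bound. Theorem~\ref{thm:upper} with $W=\lceil\eps^{-1/2}\ln^{C'}(1/\eps)\rceil$, for $C'$ large, gives the upper bound.

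(ii) Let $p$ be generic. Its entries are linearly independent over $\mathbb Q$, so $\alpha=b=0$ implies $z=0$. The pairs $(z,b)$ with $\alpha=0$ therefore form a group of rank at most one. A nonzero member has $\beta\ne0$, since otherwise \eqref{eq:dual} would make every $p_a$ algebraic. So there is $\omega\in(0,1)$ such that all its nonzero members have $\norm\beta>\omega$.

For every $L$, Minkowski's convex body theorem gives a nonzero $(z,b)$ with $|\alpha|=O(1/L)$, $\norm\beta\le\omega$, and $|b|\le L$. Then $\alpha\ne0$. Define $W$ by $W/\ln W=3C/|\alpha|$, with $C$ as in Theorem~\ref{thm:lower}. For large $L$ we have $W\ge L$, so \eqref{eq:clock} holds. Hence $N_p(W^{-2})=\Omega(W^d/\ln W)$ for arbitrarily large $W$.

(iii) The upper bound is Theorem~\ref{thm:upper} with $\rho_W=O(W)$. The lower bound is Example~\ref{ex:worst}.
\end{proof}

\section{Conclusion}

For almost every source on $d$ letters, an exact reduction to uniform digits with loss $\eps$ needs $\frac d2\log_2(1/\eps)+O(\log\log(1/\eps))$ bits of state, and this many suffice. Each free parameter of the source accounts for $\frac12\log_2(1/\eps)$ bits, and a clock accounts for the same amount again.

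We have not determined the logarithmic factors, nor the exponent for every individual source. In particular, Lemma~\ref{lem:generic} does not apply to sources with algebraic probabilities, so for them Theorem~\ref{thm:lower} constrains only universal protocols. Our loss bounds also concern only the source to which a protocol is tuned. It would be interesting to know whether the exponent for almost every Markov source with $D$ free parameters is $(D+1)/2$.

\end{document}
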